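\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ELBO}{\mathcal{L}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\KL}{D_{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\had}{had}

\title{The Observation Model Selects the Latent Factors of a $\beta$-Variational Autoencoder:\\ Principal Axes, Simple Structure and Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
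The likelihood of a variational autoencoder (VAE) does not change when its latent space is rotated, so the choice of latent coordinates is left to the variational bound. With a Gaussian observation model the bound selects principal axes, and so does the quadratic approximation that has been used for other exponential dispersion families (EDF). We determine what the exact objective selects. For affine decoders and diagonal Gaussian encoders we prove that, as the dispersion tends to zero, the global maximizers minimize an explicit criterion. It measures how far the log-normalizer is from a sum of functions of one variable. Consequently, a multinomial VAE performs independent component analysis of its word vectors, and a binomial or Poisson VAE finds simple structure. When such structure is present and $\beta>1$, the factors are separated exactly and all surplus units are pruned exactly at every sufficiently small positive dispersion. This includes Gaussian factors of equal strength. For dense binomial loadings of small amplitude, the sign of their kurtosis decides whether the factors are recovered or mixed.
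\end{abstract}

\section{Introduction}

Variational autoencoders (Kingma and Welling, 2014; Rezende et al., 2014), and $\beta$-VAE in particular (Higgins et al., 2017), are trained in the hope that single latent units will stand for single factors of the data. The likelihood offers no support for this hope. Under a standard normal prior, all rotations of a decoder define the same distribution. Any preference among them must come from the evidence lower bound (ELBO).

For an affine decoder with Gaussian observations, this preference is understood. A diagonal encoder covariance selects the principal axes of the data (Dai et al., 2018; Lucas et al., 2019). Sicks, Korn and Schwaar (2021) view the decoder as a generalized linear model (GLM) and extend the analysis to EDF by means of a quadratic approximation. For that approximation the answer is again the principal axes, whatever the observation model. These axes are undetermined when the factors are equally strong, and unstable when they are nearly so.

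This leaves the following question:

\begin{itemize}
\item[]\textit{Which latent coordinates does the exact $\beta$-VAE objective select when the observation model is not Gaussian?}
\end{itemize}

The answer depends on the observation model. The objective looks for coordinates in which the log-normalizer of the EDF, composed with the decoder, is a sum of functions of one variable. A quadratic function has such coordinates in every eigenbasis, so a quadratic approximation cannot detect the effect. We prove the following.

\begin{itemize}
\item As the dispersion tends to zero, the basis chosen by the global maximizers minimizes an explicit criterion $J$. For $\beta>1$ the number of active units equals the true number of factors (Theorem~\ref{thm:limit}).
\item The criterion vanishes at principal axes for the Gaussian model, at simple structure for the binomial and Poisson models, and at independent components for the multinomial model (Proposition~\ref{prop:zeros}).
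\item In the non-Gaussian cases such structure is recovered exactly at small positive dispersion: each active unit of the maximizer depends on one factor and is independent of all others (Theorem~\ref{thm:exact}). No eigenvalue gap, auxiliary variable, sparsity penalty or non-Gaussian factor is needed.
\item For dense binomial loadings of small amplitude, positive excess kurtosis leads to recovery, while negative excess kurtosis can lead to maximal mixing (Theorem~\ref{thm:kurt}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} states the results and Section~\ref{sec:example} compares three observation models on one example. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendix.

\section{Motivation and Related Work}\label{sec:related}

Affine decoders with non-Gaussian observations are used in their own right. The neural document model of Miao et al.\ (2016), for instance, combines an affine softmax decoder with a diagonal Gaussian encoder, and its latent units are read as topics. Its likelihood is rotation invariant, so this reading needs a justification. Locatello et al.\ (2019) show that unsupervised disentanglement is impossible without an inductive bias. Our results identify a bias that is already present in the standard objective.

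Rol\'inek et al.\ (2019) trace the behaviour of $\beta$-VAE to local orthogonality of the decoder. Zietlow et al.\ (2021) show that small changes to the variance structure of the data can destroy the resulting disentanglement. Allen (2024) develops identifiability along the singular vectors of the decoder Jacobian.

Two works are closest to ours. Kumar and Poole (2020) express the optimal encoder covariance through the Hessian of the log-likelihood, for general observation models and within a Taylor approximation. They also point out that a diagonal covariance breaks the rotation symmetry when the posterior variances differ. Reizinger et al.\ (2022) show that the ELBO of a nearly deterministic Gaussian VAE contains a penalty for non-orthogonal Jacobian columns. The second term of our criterion is that penalty, computed in the Fisher metric of the observation model. For an affine decoder the Euclidean penalty cannot distinguish between rotations of equally strong orthogonal factors. We show that the Fisher version can, and we prove this for the global maximizers of the exact objective on noisy data.

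Other routes to identifiability change the model. They add auxiliary variables (Khemakhem et al., 2020), a non-Gaussian prior (St\"uhmer et al., 2020) or a sparsity prior with anchor features (Moran et al., 2022). We keep the model as it is.

On auto-pruning, Dai and Wipf (2019) study Gaussian decoders with small noise. Sicks et al.\ (2021) count the active units of their approximation, and Doutsas and Figliuzzi (2026) derive thresholds for the local stability of posterior collapse with general affine decoders. We count the active units at the global optimum of the exact objective.

The algebra behind our criterion is classical. Joint diagonalization by a log-determinant criterion goes back to Flury (1984) and Pham and Cardoso (2001). Yeredor (2000) performs independent component analysis (ICA; Comon, 1994) by diagonalizing Hessians of the cumulant generating function, and Theis (2004) derives the uniqueness of ICA from diagonal Hessians. Simple structure is due to Thurstone (1947). The fourth-order criteria in Section~\ref{sec:kurt} are those of Kaiser (1958) and Cardoso and Souloumiac (1993); Rohe and Zeng (2023) prove that varimax recovers factors with positive excess kurtosis. To our knowledge, it has not been shown before that maximizing the ELBO carries out these procedures.

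\section{Analysing the Exact $\beta$-VAE Objective}\label{sec:analysis}

The decoder maps $z\in\R^\kappa$ to the natural parameter $Wz+b\in\R^d$ of an observation model $p$. The encoder may be any map from $x$ to a Gaussian $q=\Nor(\mu,\diag\sigma^2)$. With the encoder optimized, the objective is
\begin{equation}\label{eq:elbo}
\ELBO(W,b)=\E_x\max_{\mu,\sigma}\Big\{\E_{z\sim q}\log p(x\mid Wz+b)-\beta\,\KL\big(q\,\|\,\Nor(0,I)\big)\Big\},\qquad\beta>0 .
\end{equation}
A unit $k$ is \emph{pruned} if column $k$ of $W$ is zero. The optimal encoder then has $\mu_k=0$ and $\sigma_k=1$ for every $x$. For a positive definite matrix $M$ we write
\[
\had(M)=\sum_k\log M_{kk}-\log\det M .
\]
By Hadamard's inequality, $\had(M)\ge0$, with equality exactly when $M$ is diagonal. A function is called \emph{additive} if it is a sum of functions of single coordinates.

\subsection{The Gaussian observation model}

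We first recall the known case $p(\cdot\mid\vartheta)=\Nor(\vartheta,\varphi I)$. The best unrestricted encoder covariance is $(I+W^TW/(\beta\varphi))^{-1}$ for every $x$, and restricting it to be diagonal costs $\frac\beta2\had(I+W^TW/(\beta\varphi))$. The objective therefore asks for a single matrix to be diagonal. This can always be achieved by a rotation, and by a continuum of rotations if two eigenvalues agree.

For other observation models the best covariance depends on $x$. One rotation must then diagonalize a whole family of matrices.

\subsection{EDF observation models and additive log-normalizers}

\begin{defi}
An EDF on $\R^d$ (J{\o}rgensen, 1987) is a family of distributions with
\[
\log p(x\mid\vartheta)=\frac{x\cdot\vartheta-F(\vartheta)}{\varphi}+K(x,\varphi),\qquad\vartheta\in\R^d .
\]
Here $F$ is the log-normalizer and $\varphi>0$ the dispersion. The mean is $\nabla F(\vartheta)$ and the covariance is $\varphi\nabla^2F(\vartheta)$.
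\end{defi}

The term $K$ does not depend on the decoder, and we drop it. Table~\ref{tab:models} lists our four main examples. The binomial model with $n=1$ is the Bernoulli model. In the multinomial model the vocabulary is $\{0,\dots,d\}$, and word $0$ has logit zero.

\begin{table}[ht]
\centering
\caption{Observation models and the coordinates they select.}\label{tab:models}
\smallskip
\begin{tabular}{lllll}
\toprule
Model & $x$ & $F(\vartheta)$ & $\varphi$ & Zeros of $J$\\
\midrule
Gaussian & real vector & $|\vartheta|^2/2$ & variance & principal axes\\
Binomial & successes$/n$ & $\sum_j\log(1+e^{\vartheta_j})$ & $1/n$ & simple structure\\
Poisson & counts$/n$ & $\sum_je^{\vartheta_j}$ & $1/n$ & simple structure\\
Multinomial & word counts$/n$ & $\log(1+\sum_je^{\vartheta_j})$ & $1/n$ & independent components\\
\bottomrule
\end{tabular}
\end{table}

We assume that $\nabla^2F\succ0$ and that, for some constant $C$,
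\begin{itemize}
\item[(R1)] $e^{-C|\delta|}\nabla^2F(\vartheta)\preceq\nabla^2F(\vartheta+\delta)\preceq e^{C|\delta|}\nabla^2F(\vartheta)$ for all $\vartheta,\delta$;
\item[(R2)] $|\nabla F(\vartheta)|+\|\nabla^2F(\vartheta)\|\le C(1+|\vartheta|+|F(\vartheta)|)$ for all $\vartheta$;
\item[(R3)] $\sup_\vartheta\{x\cdot\vartheta-F(\vartheta)\}\le C(1+|x|^2)$ for every possible observation $x$.
\end{itemize}
All four models satisfy these conditions. For (R1) in the multinomial case, note that $u^T\nabla^2F(\vartheta)u$ is a variance under the word probabilities, and that these change by a factor of at most $e^{2|\delta|}$.

The basic mechanism can be seen without any limit.

\begin{prop}\label{prop:orbit}
Let the data distribution be arbitrary with $\E|x|^2<\infty$, for example a finite sample. If $z\mapsto F(Wz+b)$ is additive, then $\ELBO(WR,b)\le\ELBO(W,b)$ for every orthogonal $R$. If in addition the optimal encoder of $(W,b)$ satisfies $\Prob(\sigma_k(x)\ne\sigma_l(x))>0$ for all $k\neq l$, then equality holds only for signed permutations $R$.
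\end{prop}

\begin{proof}
Allow full covariances in \eqref{eq:elbo}. The objective becomes rotation invariant. For each $x$ the inner problem has a unique solution, since it is strictly concave in $(\mu,\Sigma^{1/2})$. At $(W,b)$ all of its terms except the entropy depend only on the marginals of $q$. By Hadamard's inequality the optimal covariance $\Sigma_x$ is therefore diagonal. So the diagonal restriction costs nothing at $(W,b)$, and the inequality follows. At $(WR,b)$ it costs nothing only if $R^T\Sigma_xR$ is diagonal almost surely. Each column of $R$ is then an eigenvector of almost every $\Sigma_x$, and under the extra assumption it cannot have two non-zero entries.
\end{proof}

Proposition~\ref{prop:orbit} compares a decoder only with its own rotations. We now compare it with all decoders.

\subsection{Global maximizers at small dispersion}

From here on the data are generated by $r\le\kappa$ factors:
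\begin{equation}\label{eq:data}
x\sim p(\cdot\mid W_*s+b_*),\qquad\E s=0,\quad\operatorname{Cov}(s)=I_r,\quad\operatorname{rank}W_*=r .
\end{equation}
We assume $\E e^{a|s|}<\infty$ for all $a$. The law of $s$ is otherwise arbitrary, and it may be Gaussian. We keep $d,\kappa,\beta,W_*,b_*$ and this law fixed and let $\varphi\to0$. In the multinomial model this means that documents become long.

Put
\[
A(s)=F(W_*s+b_*),\qquad\Fi(s)=\nabla^2A(s).
\]
Up to the factor $1/\varphi$, the matrix $\Fi(s)$ is the Fisher information about $s$. An invertible $U\in\R^{r\times r}$ defines the coordinates $z=U^{-1}s$ and the decoder $W_*U$. We call $U$ \emph{normalized} if the rows of $U^{-1}$ have length one, so that each $z_k$ has variance one. The criterion is
\begin{equation}\label{eq:J}
J(U)=\tfrac12\had\big(U^{-1}U^{-T}\big)+\tfrac12\,\E\had\big(U^T\Fi(s)U\big)\ \ge\ 0 .
\end{equation}
Its first term penalizes correlation between the units, and its second term penalizes off-diagonal Fisher information. It does not change when columns of $U$ are rescaled. For normalized $U$ the first term equals $\log|\det U|$, so the set $\mathcal U$ of normalized minimizers is non-empty and compact.

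\begin{theorem}\label{thm:limit}
Assume (R1)--(R3) and \eqref{eq:data}. For small $\varphi$, the objective $\ELBO$ attains its maximum.
\begin{itemize}
\item[(a)] Let $\varphi\to0$ and let $(W,b)$ be decoders with $\ELBO(W,b)\ge\max\ELBO-o(1)$. After reordering the units, $W=[W_1,W_2]$ with $W_1\in\R^{d\times r}$ and
\[
\operatorname{dist}(W_1,\,W_*\mathcal U)\to0,\qquad W_2=O(\sqrt\varphi),\qquad b\to b_* .
\]
Along any subsequence with $W_1\to W_*U$, the encoder means of the first $r$ units converge to $U^{-1}s$ in $L^2$.
\item[(b)] If $\beta>1$ and $\varphi$ is small enough, every maximizer has exactly $\kappa-r$ pruned units.
\item[(c)] For normalized $U$ and $U'$,
\[
\ELBO([W_*U,0],b_*)-\ELBO([W_*U',0],b_*)\to\beta\big(J(U')-J(U)\big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Part (c) shows that the preference for the selected basis does not fade in the limit. Note also that $J$ does not involve $\beta$: the weight scales this preference without changing the preferred basis.

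\subsection{Exact recovery of the factors}

Let $w_1,\dots,w_d\in\R^r$ be the rows of $W_*$. In the multinomial model we add $w_0=0$, call these rows \emph{word vectors}, and let $\pi$ be the word distribution at $s=0$.

\begin{defi}
The loadings have \emph{simple structure} if every $w_j$ has at most one non-zero entry. The word vectors have \emph{independent components} if the coordinates of $w_j$ are independent when $j$ is drawn from $\pi$.
\end{defi}

\begin{prop}\label{prop:zeros}
Let the support of $s$ contain an open set, and let $U$ be normalized. Then $J(U)=0$ if and only if $U$ is orthogonal and $z\mapsto A(Uz)$ is additive. Additivity holds exactly when
\begin{itemize}
\item $W_*U$ has orthogonal columns, in the Gaussian model;
\item $W_*U$ has simple structure, in the binomial and Poisson models;
\item the vectors $U^Tw_j$ have independent components, in the multinomial model.
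\end{itemize}
In the last three models, a normalized zero of $J$ is unique up to the order and signs of its columns.
\end{prop}

See Appendix~\ref{app:zeros} for the proof. The multinomial case rests on the observation that $A(s)-A(0)$ is the cumulant generating function of the word vectors.

Together, Theorem~\ref{thm:limit} and Proposition~\ref{prop:zeros} give recovery in the limit, for every $\beta>0$ and for factors that are merely uncorrelated. For independent factors, the separation is already exact before the limit. Under simple structure we split the features into $r$ groups, where group $a$ contains all features that load on $s_a$.

\begin{theorem}\label{thm:exact}
Consider the binomial or Poisson model with simple structure, or the multinomial model with independent components. Let $s_1,\dots,s_r$ be independent, each with an interval in its support. Suppose that $\beta>1$, or that $\kappa=r$ and $\beta>0$. Then there is $\varphi_0>0$ such that, for $\varphi<\varphi_0$, the maximizer of $\ELBO$ is unique up to the order and signs of the units. With suitable order and signs:
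\begin{itemize}
\item[(i)] The units $r+1,\dots,\kappa$ are pruned.
\item[(ii)] For $a\le r$, column $a$ of $W$ vanishes outside group $a$. In the multinomial model, its entry at word $j$ is instead a function of $w_{ja}$ alone.
\item[(iii)] The encoder output $(\mu_a(x),\sigma_a(x))$ is independent of $(s_{a'})_{a'\ne a}$, and $\E(\mu_a(x)-s_a)^2\to0$ as $\varphi\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. If $s$ is Gaussian, the distribution of the data determines $W_*$ only up to a rotation. The theorem says that the ELBO finds the one structured decoder in this class.

A real vocabulary will not have exactly independent components. The conclusion is stable under sampling.

\begin{corollary}\label{cor:vocab}
Let the support of $s$ contain an open set. Draw $d+1$ word vectors independently from a product of $r$ bounded non-degenerate laws, and give word $j$ the logit $w_j\cdot s$. Almost surely, as $d\to\infty$, the normalized minimizers of $J$ approach the set of signed permutation matrices.
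\end{corollary}

\subsection{Dense loadings in the binomial model}\label{sec:kurt}

For dense binomial loadings, $J$ need not vanish anywhere, but it still selects a basis. We compute this basis for small logits, the regime in which a quadratic approximation of $F$ is most accurate.

\begin{theorem}\label{thm:kurt}
In the binomial model let $s\sim\Nor(0,I_r)$, $b_*=0$ and $W_*=\omega W_\circ$. Suppose that the coordinates of a uniformly chosen row of $W_\circ$ are independent, with mean zero, variance one and excess kurtoses $\gamma_1,\dots,\gamma_r$. As $\omega\to0$, every limit point of normalized minimizers of $J$ is an orthogonal matrix $O$ that minimizes
\begin{equation}\label{eq:J4}
J_4(O)=\sum_a\gamma_a(\gamma_a+4)\Big(1-\sum_kO_{ak}^4\Big)+\frac14\sum_{k\ne l}\Big(\sum_a\gamma_aO_{ak}O_{al}\Big)^2 .
\end{equation}
If all $\gamma_a>0$, then $O$ is a signed permutation. If $\gamma_1=\dots=\gamma_r<0$ and a Hadamard matrix of order $r$ exists, then $|O_{ak}|=r^{-1/2}$ for all $a,k$.
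\end{theorem}

See Appendix~\ref{app:kurt}. The part of \eqref{eq:J4} that is linear in the $\gamma_a$ is the varimax criterion, up to sign and constants. The terms $\gamma_a^2(1-\sum_kO_{ak}^4)$ form the JADE criterion of Cardoso and Souloumiac (1993). Thus heavy-tailed loadings are disentangled, whereas for light-tailed loadings every unit can end up depending equally on all factors.

\section{An Example}\label{sec:example}

Take $r=2$ Gaussian factors, zero biases and the four loading vectors $(\pm\omega,\pm\omega)$, for any $\omega>0$. Let $R_\alpha$ be the rotation by the angle $\alpha$. The two factors are equally strong, so principal axes express no preference. The three observation models below give three different answers.

\begin{itemize}
\item \emph{Gaussian.} Here $\Fi=4\omega^2I$ and $J(R_\alpha)=0$ for every $\alpha$. No basis is preferred.
\item \emph{Multinomial.} With the four vectors as words, $A(s)=\log\cosh\omega s_1+\log\cosh\omega s_2$ up to an affine function. Writing $h_a=\omega^2/\cosh^2\omega s_a$, we get
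\[
J(R_\alpha)=\frac12\,\E\log\Big(1+\sin^2(2\alpha)\,\frac{(h_1-h_2)^2}{4h_1h_2}\Big).
\]
By Theorem~\ref{thm:exact}, the VAE learns $s_1$ and $s_2$.
\item \emph{Binomial.} With the four vectors as features, a rotation by $\pi/4$ turns the loadings into $(\pm\sqrt2\omega,0)$ and $(0,\pm\sqrt2\omega)$, which is simple structure. By Theorem~\ref{thm:exact}, the VAE learns $(s_1\pm s_2)/\sqrt2$. This agrees with Theorem~\ref{thm:kurt}, since $\gamma_1=\gamma_2=-2$.
\end{itemize}

The choice of observation model is therefore also a choice of what the latent units will mean.

\section{Conclusion}\label{sec:conclusion}

For a $\beta$-VAE with a GLM decoder, we have determined which latent coordinates the exact ELBO selects at small dispersion. Principal axes are special to the Gaussian model. The binomial and Poisson models look for simple structure, and the multinomial model looks for independent components. When these are present, they are recovered exactly and no eigenvalue gap is needed.

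The results have limits. Apart from Proposition~\ref{prop:orbit}, they concern the population objective with fixed $d$, and the threshold $\varphi_0$ is not explicit. In particular, they do not cover global optima for Bernoulli data with $n=1$, or for documents much shorter than the vocabulary. We make no claim about the convergence of gradient training or about non-affine decoders. A version of Theorem~\ref{thm:exact} that is uniform in $d$ would be the natural next step.

\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary results}

Put $\eps=\beta\varphi$ and $t=\sqrt\eps$, and assume $\varphi,\eps\le1$. The positive constants $c,C$ may change from line to line. They may depend on the fixed quantities and on a given compact set of parameters, but not on $\varphi$. We write $|u|_M^2=u^TMu$ and
\begin{gather*}
\vartheta_*=W_*s+b_*,\qquad H=\nabla^2F(\vartheta_*),\qquad\xi=x-\nabla F(\vartheta_*),\qquad g=\xi/t,\\
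D(\delta)=F(\vartheta_*+\delta)-F(\vartheta_*)-\nabla F(\vartheta_*)\cdot\delta .
\end{gather*}
Then $\E[g\mid s]=0$ and $\operatorname{Cov}(g\mid s)=H/\beta$. For $\theta=(W,b)$ define
\begin{equation}\label{eq:ell}
\ell(\theta)=\min_{\mu,\sigma}\Big\{\eps^{-1}\E_q\big[D(\delta)-\xi\cdot\delta\big]+\KL(q\,\|\,\Nor(0,I))\Big\},\qquad\delta=Wz+b-\vartheta_* .
\end{equation}
Since $D(\delta)-\xi\cdot\delta=F(\vartheta_*+\delta)-F(\vartheta_*)-x\cdot\delta$, we have $\ELBO(\theta)=\text{const}-\beta\,\E\ell(\theta)$. So our task is to minimize $\E\ell$.

Let $Y=2e^{|s|}(1+|g|)$. By (R1), $ce^{-C|s|}I\preceq H\preceq Ce^{C|s|}I$, and $|x|+|F(\vartheta_*)|\le Y^C$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] Every moment of $Y$ is bounded uniformly in $\varphi$. Hence, for $\alpha>0$ and $\Good=\{Y\le\eps^{-\alpha}\}$, we have $\E[(Y/\eps)^C1_{\Good^c}]\to0$ for every $C$.
\item[(ii)] There is $\lambda=ce^{-C|s|}\le\frac12$ such that, for fixed $s$, every Gaussian vector $\delta$ with $\E|\delta|^2=\rho^2$ satisfies $\E D(\delta)\ge4\lambda\min(\rho^2,\rho)$.
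\end{itemize}
\end{lemma}

\begin{proof}
(i) The EDF form and (R1) give
\[
\E\big[e^{u\cdot\xi/\sqrt\varphi}\mid s\big]=e^{D(\sqrt\varphi u)/\varphi}\le\exp\big(\tfrac12\|H\|\,|u|^2e^{C|u|}\big).
\]
The right-hand side is bounded by a constant for $|u|\le(1+\|H\|)^{-1/2}$. Thus $\E[|g|^p\mid s]\le C_pe^{C_p|s|}$, and $s$ has all exponential moments. The second claim follows from Markov's inequality.

(ii) By Taylor's formula and (R1),
\[
D(\delta)\ge|\delta|_H^2\int_0^1(1-u)e^{-Cu|\delta|}\,du\ge ce^{-C|s|}\min(|\delta|^2,|\delta|).
\]
A Gaussian vector satisfies $\E|\delta|^4\le3\rho^4$. By the Paley--Zygmund inequality, $|\delta|^2\ge\rho^2/2$ with probability at least $1/12$.
\end{proof}

We take $\alpha$ so small that, on $\Good$ and for small $\varphi$,
\begin{equation}\label{eq:good}
\lambda\ge2t,\qquad|\xi|=t|g|\le3\lambda .
\end{equation}
We will decrease $\alpha$ once more below.

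Next we introduce coordinates for the relevant decoders. Let $\psi=(U,u_0,B,v,V)$, where $U\in\R^{r\times r}$ is invertible, $u_0\in\R^r$ and $V\in\R^{d\times(\kappa-r)}$, and where $v\in\R^d$ and the columns of $B\in\R^{d\times r}$ are orthogonal to the range of $W_*$. Define $\theta_t(\psi)=(W,b)$ by
\begin{equation}\label{eq:chart}
W=\big[(W_*+tB)U,\ tV\big],\qquad b=b_*+(W_*+tB)u_0+tv .
\end{equation}
For $t>0$ this is a diffeomorphism onto an open set of decoders. Its inverse is obtained by projecting onto the range of $W_*$ and onto the orthogonal complement.

\begin{lemma}\label{lem:compact}
For every $C_0$ there is a compact set $\mathcal K$ of parameters $\psi$ with the following property. For small $\varphi$, every $\theta$ with $\E\ell(\theta)\le\frac r2\log\frac1\eps+C_0$ lies in $\theta_t(\mathcal K)$ after its units are reordered.
\end{lemma}

\begin{proof}
Let $W_k$ be the columns of $W$, and put
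\[
\Gamma=\eps I+WW^T,\qquad P=\tfrac12\sum_k\log(1+|W_k|^2/\eps),\qquad Q=|\vartheta_*-b|^2_{\Gamma^{-1}},\qquad\bar Q=\E Q .
\]

\emph{Step 1: a lower bound for $\ell$.} Work on $\Good$ and let $\rho^2=\E_q|\delta|^2$. By Lemma~\ref{lem:basic} and \eqref{eq:good}, the first term in \eqref{eq:ell} is at least $\lambda/\eps$ if $\rho\ge1$. If $\rho\le1$, it is at least $\lambda\rho^2/\eps-|g|^2/(12\lambda)$. Explicit minimization gives
\begin{align*}
\min_{\mu,\sigma}\{\lambda\rho^2/\eps+\KL\}&=\tfrac12\sum_k\log\Big(1+\frac{2\lambda|W_k|^2}{\eps}\Big)+\tfrac12(\vartheta_*-b)^T\Big(\frac{\eps}{2\lambda}I+WW^T\Big)^{-1}(\vartheta_*-b)\\
&\ge P+\lambda Q-\tfrac\kappa2\log\tfrac1{2\lambda}.
\end{align*}
Since $\lambda/\eps\ge2/t$, we obtain on $\Good$
\[
\ell\ge\min(P,1/t)+\min(\lambda Q,1/t)-Y^C .
\]
Off $\Good$, condition (R3) gives $\ell\ge-Y^C/\eps$.

We have $\bar Q=\tr(W_*^T\Gamma^{-1}W_*)+|b_*-b|^2_{\Gamma^{-1}}$ and $Q\le\bar Q(1+|s|^2)$. By the Paley--Zygmund inequality, the event $\{Q\ge\bar Q/2,\ |s|\le C\}\cap\Good$ has probability at least $c$. Therefore
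\[
\E\ell\ge\min(P,1/t)+c\min(\bar Q,1/t)-C .
\]
As $1/t$ grows faster than $\log(1/\eps)$, the hypothesis yields
\begin{equation}\label{eq:PQ}
P+c\,\bar Q\le\tfrac r2\log\tfrac1\eps+C .
\end{equation}

\emph{Step 2: the shape of $W$.} Let $k_1\ge\dots\ge k_d\ge\eps$ be the eigenvalues of $\Gamma$. Hadamard's inequality gives $2P\ge\sum_{i\le r}\log(k_i/\eps)$. Ky Fan's minimum principle gives $\bar Q\ge c\sum_{i\le r}1/k_i$. By \eqref{eq:PQ},
\[
\sum_{i\le r}(\log k_i+c/k_i)\le C .
\]
Hence $c\le k_r\le k_1\le C$, and then $\bar Q\le C$ by \eqref{eq:PQ}. By the Cauchy--Binet formula, some $r$ columns of $W$ form a matrix $W_1$ whose singular values lie in $[c,C]$. These columns contribute at least $\frac r2\log\frac1\eps-C$ to $P$. So all other columns have length at most $Ct$.

\emph{Step 3: the position of $W_1$ and $b$.} We now have $\Gamma\preceq C\eps I+W_1W_1^T$. Moreover,
\[
y^T(C\eps I+W_1W_1^T)^{-1}y=\min_u\{|u|^2+|y-W_1u|^2/(C\eps)\}.
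\]
Thus $\bar Q\le C$ implies $W_*=W_1M+tM'$ and $b_*-b=W_1m+tm'$ with bounded $M,M',m,m'$. Since $W_*$ has rank $r$, the inverse of $M$ is bounded for small $t$. Splitting $M'$ and $m'$ along the range of $W_*$ and its complement gives \eqref{eq:chart}, with $U$, $U^{-1}$, $u_0$, $B$, $v$ and $V$ bounded.
\end{proof}

For the next lemma, let
\[
\Pi=W_*\Fi^{-1}W_*^T,\qquad H^\perp=H-H\Pi H,\qquad S=V^TH^\perp V .
\]
Then $0\preceq H^\perp\preceq H$, and the kernel of $H^\perp$ is the range of $W_*$. Let $\tilde u_k$ be the rows of $U^{-1}$, let $V_l$ be the columns of $V$, and let $\chi(y)=y-1-\log y$. Define
\begin{align*}
\Lambda_1(U,u_0)&=J(U)+\tfrac12\sum_k\chi(|\tilde u_k|^2)+\tfrac12|U^{-1}u_0|^2,\\
\Lambda_2(B,v,V)&=\tfrac12\,\E\Big[\min_\mu\big\{|Bs+v+V\mu|^2_{H^\perp}+|\mu|^2\big\}+\sum_l\log(1+|V_l|_H^2)-\tfrac1\beta\tr S(I+S)^{-1}\Big].
\end{align*}

\begin{lemma}\label{lem:C2}
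As $\varphi\to0$, the functions $\Lambda^{(t)}(\psi)=\E\ell(\theta_t(\psi))-\frac r2\log\frac1\eps$ converge to
\[
\Lambda=\mathrm{const}+\Lambda_1+\Lambda_2 ,
\]
uniformly on compact sets and together with their first two derivatives. Uniformly on compact sets, the means of the first $r$ units converge to $U^{-1}(s-u_0)$ in $L^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Split the encoder parameters into $(\mu_1,\sigma_1)$ for the first $r$ units and $(\mu_2,\sigma_2)$ for the rest. Substitute $\mu_1=U^{-1}(s-u_0+tm)$ and $\sigma_1=t\tau$, and put $y=(m,\tau,\mu_2,\sigma_2)$. With a standard Gaussian $G=(G_1,G_2)$ and the entrywise product $\circ$, we have $\delta=t\Delta$, where
\[
\Delta=(W_*+tB)\big(m+U(\tau\circ G_1)\big)+Bs+v+V(\mu_2+\sigma_2\circ G_2).
\]
Let $f_t(\Delta)=D(t\Delta)/t^2$ and $f_0(\Delta)=\frac12|\Delta|_H^2$, and let $\mathrm{KL}_2$ be the KL term of the last $\kappa-r$ units. Then $\ell-\frac r2\log\frac1\eps$ equals $\Psi_t(\psi)=\min_y\Phi_t(\psi,y)$, where
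\[
\Phi_t=\E_G[f_t(\Delta)-g\cdot\Delta]+\tfrac12|U^{-1}(s-u_0+tm)|^2+\tfrac{t^2}2|\tau|^2-\sum_k\log\tau_k-\tfrac r2+\mathrm{KL}_2 .
\]
We have $\nabla^2f_t(\Delta)=\nabla^2F(\vartheta_*+t\Delta)$. So $\Phi_t$ and its first two derivatives in $(\psi,y)$ are continuous in $(t,\psi,y,s,g)$, including at $t=0$. Each $\Phi_t$ is convex in $y$. The function $\Phi_0$ has a non-degenerate minimum in $y$, which is computed in Step 4. By the implicit function theorem, $\Psi_t\to\Psi_0$ with two derivatives in $\psi$, locally uniformly in $(\psi,s,g)$. At the minimizer,
\begin{equation}\label{eq:envelope}
\nabla\Psi_t=\Phi_\psi,\qquad\nabla^2\Psi_t=\Phi_{\psi\psi}-\Phi_{\psi y}\Phi_{yy}^{-1}\Phi_{y\psi}.
\end{equation}
It remains to justify taking expectations.

\emph{Step 2: bounds on $\Good$.} We claim that the minimizer $y$, the value $\Psi_t$ and its first two derivatives are bounded by $Y^C$ on $\Good$. For $t=0$ the same argument applies everywhere.

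Evaluating at $m=0$, $\tau=1$, $\mu_2=0$, $\sigma_2=1$ and using (R1) gives $\Psi_t\le Y^C$. Put $\rho^2=\E_G|\Delta|^2$. By Lemma~\ref{lem:basic} and \eqref{eq:good},
\[
\E_G[f_t(\Delta)-g\cdot\Delta]\ge4\lambda\min(\rho^2,\rho/t)-|g|\rho\ge\lambda\rho-Y^C .
\]
Also $\rho\ge c|\tau|$, so $-\sum_k\log\tau_k\ge-\lambda\rho/2-Y^C$. It follows that $\Psi_t\ge-Y^C$, and that $\rho+\mathrm{KL}_2\le Y^C$ at the minimizer. This bounds $\tau$, $\mu_2$ and $\sigma_2$. Since $|\E_G\Delta|\le\rho$, it also bounds $m$.

After decreasing $\alpha$, we thus have $t|\Delta|\le1+|G|$ on $\Good$. By (R1), for $0\le u\le1$,
\[
Y^{-C}e^{-C|G|}I\preceq\nabla^2F(\vartheta_*+ut\Delta)\preceq Y^Ce^{C|G|}I .
\]
The upper bound shows that $\Phi_\psi$, $\Phi_{\psi\psi}$ and $\Phi_{\psi y}$ are bounded by $Y^C$. In a direction $\dot y$, the derivative of $\Delta$ is $(W_*+tB)\dot m+V\dot\mu_2$ plus a term that is odd in $G$. The lower bound therefore gives
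\[
\dot y^T\Phi_{yy}\dot y\ge Y^{-C}|(W_*+tB)\dot m+V\dot\mu_2|^2+\sum_k\dot\tau_k^2/\tau_k^2+|\dot\mu_2|^2+|\dot\sigma_2|^2\ge Y^{-C}|\dot y|^2 .
\]
The claim now follows from \eqref{eq:envelope}.

\emph{Step 3: crude bounds everywhere.} Return to the variables $(\theta,\mu,\sigma)$, with $\theta$ bounded. The function minimized in \eqref{eq:ell} is $1$-strongly convex in $(\mu,\sigma)$. Its value and gradient at $\mu=0$, $\sigma=1$ are bounded by $(Y/\eps)^C$. Hence its minimizer and $|\ell|$ obey a bound of the same form.

The reconstruction term is even and convex in each $\sigma_k$, so $\sigma_k\le1$ at the minimizer. The bounds just obtained, Jensen's inequality and the convexity of $F$ give $|F(W\mu+b)|\le(Y/\eps)^C$. By (R2) and (R1), $\nabla F$ and $\nabla^2F$ at $W(\mu+\sigma\circ G)+b$ are bounded by $(Y/\eps)^Ce^{C|G|}$. Formula \eqref{eq:envelope} in these variables now bounds the first two derivatives of $\ell$ by $(Y/\eps)^C$. The map $\theta_t$ has bounded derivatives, so the same bound holds for $\Psi_t$. In particular, we may differentiate under the expectation.

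Split the expectation of $\Psi_t-\Psi_0$, and of its derivatives, over three events. On $\{Y\le R\}$ it tends to zero by Step 1. On $\{R<Y\le\eps^{-\alpha}\}$ it is at most $C/R$ by Step 2 and Lemma~\ref{lem:basic}. On $\Good^c$ it tends to zero by the crude bounds and Lemma~\ref{lem:basic}. Hence $\Lambda^{(t)}-\E\Psi_0\to0$ with two derivatives. The bounds on $m$ and $\mu$ also prove the statement about the encoder means.

\emph{Step 4: the limit.} Let $U_k$ be the columns of $U$. In $\Phi_0$, minimizing over $\tau$ gives $\frac r2+\frac12\sum_k\log|U_k|^2_{\Fi}$. Minimizing over $\sigma_2$ gives $\frac12\sum_l\log(1+|V_l|_H^2)$. With $e=Bs+v+V\mu_2$, minimizing over $m$ gives
\[
\min_m\big\{\tfrac12|W_*m+e|_H^2-g\cdot(W_*m+e)\big\}=\tfrac12|e|^2_{H^\perp}-g^\perp\cdot e-\tfrac12|g|_\Pi^2,\qquad g^\perp=g-H\Pi g .
\]
Given $s$, the vector $g^\perp$ has mean zero and covariance $H^\perp/\beta$, and $\E|g|^2_\Pi=r/\beta$. The remaining minimum over $\mu_2$ equals its value at $g=0$, plus a term linear in $g$, minus $\frac12|V^Tg^\perp|^2_{(I+S)^{-1}}$. Taking expectations, we find
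\[
\E\Psi_0=\tfrac12\sum_k|\tilde u_k|^2+\tfrac12|U^{-1}u_0|^2+\tfrac12\sum_k\E\log|U_k|^2_{\Fi}+\Lambda_2-\tfrac r{2\beta}.
\]
Finally, $|\tilde u_k|^2=1+\log|\tilde u_k|^2+\chi(|\tilde u_k|^2)$ and
\[
\sum_k\log|\tilde u_k|^2+\sum_k\E\log|U_k|_{\Fi}^2=2J(U)+\E\log\det\Fi .
\]
This proves the formula for $\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
Lemma~\ref{lem:C2} at any fixed $\psi$ shows that $\inf\E\ell\le\frac r2\log\frac1\eps+C$. By Lemma~\ref{lem:compact}, all near-minimizers lie in $\theta_t(\mathcal K)$ after reordering, for one compact set $\mathcal K$. By continuity the minimum is attained.

By Lemma~\ref{lem:C2}, every limit point of the parameters $\psi$ of near-minimizers minimizes $\Lambda$. The functions $\Lambda_1$ and $\Lambda_2$ have no variable in common, so $(U,u_0)$ minimizes $\Lambda_1$. Since $J$ is invariant under column scaling, this means $U\in\mathcal U$ and $u_0=0$. Part (a) follows from \eqref{eq:chart}, and part (c) follows directly from Lemma~\ref{lem:C2}.

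For (b), let $\beta>1$ and put $\rho_l=|V_l|^2_H\ge S_{ll}$. Since $((I+S)^{-1})_{ll}\ge1/(1+S_{ll})$, we have
\[
\tr S(I+S)^{-1}\le\sum_l\frac{\rho_l}{1+\rho_l}\le\sum_l\log(1+\rho_l).
\]
Hence $\Lambda_2>0$ if $V\neq0$. For $V=0$ we have $\Lambda_2=\frac12\E|Bs+v|^2_{H^\perp}$. This is positive unless $B=0$ and $v=0$, because $Bs+v$ is orthogonal to the kernel of $H^\perp$ and $\operatorname{Cov}(s)=I$. So the origin is the only minimizer of $\Lambda_2$. The second-order part of $\Lambda_2$ at the origin is
\begin{equation}\label{eq:hess2}
\tfrac12\E|Bs+v|^2_{H^\perp}+\tfrac12\sum_l\E\,V_l^T(H-H^\perp/\beta)V_l ,
\end{equation}
which is positive definite.

Thus $(B,v,V)\to0$ for minimizers of $\E\ell$. By Lemma~\ref{lem:C2}, $\Lambda^{(t)}$ is strictly convex in $V$ when $(B,v,V)$ lies in a fixed small ball, $(U,u_0)$ lies in a compact set and $\varphi$ is small. It is also even in $V$, since changing the signs of units does not change the objective. Hence $V=0$ at a minimizer. The first $r$ columns of $W$ are non-zero by \eqref{eq:chart}.
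\end{proof}

\subsection{Proofs of Proposition~\ref{prop:zeros} and Corollary~\ref{cor:vocab}}\label{app:zeros}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
For normalized $U$, the first term of $J$ vanishes exactly when $U$ is orthogonal. The second vanishes exactly when $U^T\Fi(s)U$ is diagonal on the support of $s$. As $A$ is real analytic, this matrix is then diagonal on all of $\R^r$, which is equivalent to additivity of $A(Uz)$. Replacing $W_*$ by $W_*U$, we may take $U=I$.

In the Gaussian model, $\Fi=W_*^TW_*$. In the multinomial model, $e^{A(s)-A(0)}=\sum_j\pi_je^{w_j\cdot s}$ is the moment generating function of the word vectors. It factorizes exactly when their coordinates are independent.

In the binomial and Poisson models, write $F(\vartheta)=\sum_jF_1(\vartheta_j)$. Simple structure clearly implies additivity. Conversely, fix $k\ne l$ and suppose that
\[
\sum_jw_{jk}w_{jl}F_1''(w_j\cdot s+b_{*j})\equiv0 .
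\]
Group the rows with $w_{jk}w_{jl}\ne0$ by the line they span, and suppose that there is at least one group. Rows $w_j=\nu_jw$ on one line contribute $w_kw_l\,f(w\cdot s)$, where $f(u)=\sum_j\nu_j^2F_1''(\nu_ju+b_{*j})>0$. For each other line, differentiate once in a direction that is orthogonal to that line but not to $w$. This removes the other groups and shows that $f$ is a polynomial. But $f$ tends to zero at infinity in the binomial model, and grows exponentially in some direction in the Poisson model. So there is no such group, and the loadings have simple structure.

For uniqueness, write $\Fi(s)=\diag(h_1(s_1),\dots,h_r(s_r))$. Each $h_a$ is positive and analytic. None is constant: $h_a$ tends to zero at infinity in the binomial and multinomial models, and is unbounded in the Poisson model. So there is a point $s$ at which the $h_a(s_a)$ are distinct. An orthogonal matrix that diagonalizes $\Fi$ at this point is a signed permutation.
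\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vocab}]
Subtracting $w_0$ from all word vectors does not change the model. The matrix $\Fi(s)$ is the covariance of the empirical law of the word vectors, tilted by $e^{w\cdot s}$. Almost surely, it converges for all $s$ to a matrix $\diag(h_a(s_a))$, and it lies between $ce^{-C|s|}I$ and $CI$ for large $d$. By dominated convergence, $J$ converges locally uniformly. The bound $J(U)\ge\log|\det U|$ keeps the normalized minimizers in a fixed compact set.

Each $h_a$ is the second derivative of the cumulant generating function of a bounded non-degenerate law. It is therefore positive, analytic and non-constant. As in the previous proof, the normalized zeros of the limiting criterion are the signed permutations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
\emph{Step 1: strict convexity near the true decoder.} Let $\psi_*=(I,0,0,0,0)$. By Proposition~\ref{prop:zeros} and the proof of Theorem~\ref{thm:limit}, the minimizers of $\Lambda$ are $\psi_*$ and its images under signed permutations of the first $r$ units. For $\kappa=r$ the variable $V$ is absent, and no condition on $\beta$ is needed.

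We show that the Hessian of $\Lambda$ at $\psi_*$ is positive definite. For $\Lambda_2$ this is \eqref{eq:hess2}. For $\Lambda_1$, put $U=I+X$ and use $\had(M)=\frac12\sum_{k\ne l}M_{kl}^2/(M_{kk}M_{ll})$, which holds to second order near a diagonal matrix. The second-order part of $\Lambda_1$ is
\[
\frac14\sum_{k\ne l}\Big[(X_{kl}+X_{lk})^2+\E\frac{(h_kX_{kl}+h_lX_{lk})^2}{h_kh_l}\Big]+\sum_kX_{kk}^2+\tfrac12|u_0|^2 .
\]
If this vanishes, then $X_{lk}=-X_{kl}$ and $(h_k-h_l)X_{kl}=0$ almost surely. The functions $h_k$ are analytic and non-constant, and the support of $s$ contains an open set. Hence $h_k(s_k)\ne h_l(s_l)$ with positive probability, so $X=0$ and $u_0=0$.

By Lemma~\ref{lem:C2}, there is a closed ball $\mathcal B$ around $\psi_*$ on which $\Lambda^{(t)}$ is strictly convex for all small $\varphi$. After a signed permutation of the units, every global minimizer lies in $\theta_t(\mathcal B)$. It therefore suffices to find an interior critical point in $\mathcal B$ with the stated properties.

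\emph{Step 2: separated decoders.} In the binomial and Poisson models, let $\mathcal E_a\subset\R^d$ consist of the vectors supported on group $a$, and let $x^a$ be the part of $x$ in that group. In the multinomial model, call $w_{ja}$ the $a$-th \emph{attribute} of word $j$. Let $\mathcal E_a$ consist of the vectors $(f(w_{ja}))_{j=1}^d$ with $f(0)=0$, and let $x^a$ be the empirical distribution of attribute $a$ among the $n$ tokens. In both cases the pairs $(s_a,x^a)$ are independent for different $a$.

Let $\mathcal M$ be the affine space of decoders with
\[
W_a\in\mathcal E_a\quad(a\le r),\qquad W_l=0\quad(l>r),\qquad b-b_*\in\mathcal E_1+\dots+\mathcal E_r .
\]
It contains $\theta_t(\psi_*)$. On $\mathcal M$ the inner problem in \eqref{eq:elbo} is a sum of one-dimensional problems, and the problem of unit $a$ involves $x$ only through $x^a$. So $(\mu_a,\sigma_a)$ is a function of $x^a$, and the pairs $(x^a,z_a)$ are independent when $z$ is drawn from the encoder. In particular, every decoder in $\mathcal M$ satisfies (i), (ii) and the independence claim in (iii).

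Minimize $\Lambda^{(t)}$ over the compact set $\mathcal B\cap\theta_t^{-1}(\mathcal M)$. This set contains $\psi_*$, and $\Lambda>\Lambda(\psi_*)$ on the boundary of $\mathcal B$. So for small $\varphi$ the minimizer is interior to $\mathcal B$. The corresponding decoder $\hat\theta$ is a critical point of $\ELBO$ restricted to $\mathcal M$.

\emph{Step 3: $\hat\theta$ is a critical point of $\ELBO$.} By the envelope formula, we must show that
\begin{equation}\label{eq:crit}
\E\big[(x-\nabla F(Wz+b))\,\zeta\big]=0\qquad\text{for }\zeta\in\{1,z_1,\dots,z_\kappa\}.
\end{equation}
For a pruned unit this holds because $z_l$ is independent noise with mean zero.

Consider the binomial and Poisson models and a feature $j$ in group $a$. Coordinate $j$ of \eqref{eq:crit} holds for $\zeta=1$ and $\zeta=z_a$, by criticality on $\mathcal M$. For $\zeta=z_k$ with $k\ne a$, the expectation factorizes by independence, and its first factor is the case $\zeta=1$.

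In the multinomial model, regard $x$ and $\nabla F$ as distributions on all $d+1$ words. Let $T$ be the linear map that turns a measure on attribute tuples into a measure on words, by dividing the mass of each tuple among its words in proportion to $\pi$. By the independence of the attributes under $\pi$, a decoder in $\mathcal M$ satisfies
\[
\nabla F(Wz+b)=T\Big(\bigotimes_ap_a(z_a)\Big),
\]
where $p_a(z_a)$ is a distribution of attribute $a$. Write $\zeta=\prod_a\zeta_a$ with $\zeta_a\in\{1,z_a\}$. Independence gives
\[
\E[\nabla F(Wz+b)\,\zeta]=T\Big(\bigotimes_a\E[p_a(z_a)\zeta_a]\Big).
\]
In the data, the sequences of attributes along the $n$ tokens are independent for different $a$. Each sequence is exchangeable, and $z_a$ depends on it only through $x^a$. Given all attributes, the words are chosen according to $T$, independently of $z$. Applying this to each token gives
\[
\E[x\,\zeta]=T\Big(\bigotimes_a\E[x^a\zeta_a]\Big).
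\]
Criticality on $\mathcal M$ says that the measures $\E[x^a\zeta_a]$ and $\E[p_a(z_a)\zeta_a]$ agree on all functions with $f(0)=0$. They also have the same total mass $\E\zeta_a$, so they are equal. This proves \eqref{eq:crit}.

By Step 1, $\hat\theta$ is the unique global maximizer up to the order and signs of the units. The convergence in (iii) is Theorem~\ref{thm:limit}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kurt}}\label{app:kurt}

\begin{proof}
Let $w$ be a uniformly chosen row of $W_\circ$. Multiplying $\Fi$ by a constant does not change $J$, so we may take
\[
\Fi(s)=\E_w\frac{ww^T}{\cosh^2(\omega\,w\cdot s/2)}=I-\frac{\omega^2}4M[s]+O(\omega^4|s|^4),\qquad M[s]=\E_w[(w\cdot s)^2ww^T].
\]
We use the expansion $\had(I+X)=\frac12\sum_{k\ne l}X_{kl}^2+O(\|X\|^3)$ on the event $\{|s|\le\omega^{-1/2}\}$. Outside this event, and for $U$ in a compact set, the integrand of $J$ is at most $C(1+|s|)$. The Gaussian tail makes its contribution $o(\omega^4)$.

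In particular, $J(I)=O(\omega^4)$. The first term of $J$ then forces $U^{-1}U^{-T}=I+\omega^2Z$ for a normalized minimizer, where $Z$ is bounded and symmetric with zero diagonal. So $U=O(I+\omega^2Z)^{-1/2}$ with $O$ orthogonal. Uniformly in $O$ and in bounded $Z$,
\begin{equation}\label{eq:Jlim}
\omega^{-4}J(U)\to\frac14\sum_{k\ne l}\Big\{Z_{kl}^2+\E\big(Z_{kl}+\tfrac14(O^TM[s]O)_{kl}\big)^2\Big\}.
\end{equation}
Hence limit points of minimizers minimize the right-hand side.

For $k\neq l$, the fourth moments of $w'=O^Tw$ are
\[
\E[w'_kw'_lw'_mw'_n]=\delta_{km}\delta_{ln}+\delta_{kn}\delta_{lm}+\sum_a\gamma_aO_{ak}O_{al}O_{am}O_{an}.
\]
The entry $(O^TM[s]O)_{kl}$ is the quadratic form with these coefficients in the standard Gaussian vector $O^Ts$. Its mean and variance are therefore
\[
N_{kl}=\sum_a\gamma_aO_{ak}O_{al}\qquad\text{and}\qquad2\Big(2+\sum_a\gamma_a(\gamma_a+4)O_{ak}^2O_{al}^2\Big).
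\]
The minimum of $Z_{kl}^2+(Z_{kl}+N_{kl}/4)^2$ over $Z_{kl}$ is $N_{kl}^2/32$. Also $\sum_{k\ne l}O_{ak}^2O_{al}^2=1-\sum_kO_{ak}^4$. So the minimum of \eqref{eq:Jlim} over $Z$ equals $\big(2r(r-1)+J_4(O)\big)/32$, which proves the first claim.

If all $\gamma_a>0$, then $J_4\ge0$, with equality exactly for signed permutations. Now suppose that all $\gamma_a$ equal some $\gamma<0$. Then $N_{kl}=0$ for $k\neq l$, and $\gamma(\gamma+4)<0$ because an excess kurtosis is at least $-2$. Minimizing $J_4$ thus means minimizing $\sum_{a,k}O_{ak}^4$. This sum is at least $1$, with equality exactly when $|O_{ak}|=r^{-1/2}$ for all $a,k$. A rescaled Hadamard matrix attains the bound.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item C. Allen. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559, 2024.
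\item J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F}, 140, 1993.
\item P. Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.
\item B. Dai, Y. Wang, J. Aston, G. Hua and D. Wipf. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. \emph{JMLR}, 19, 2018.
\item B. Dai and D. Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
\item D. Doutsas and B. Figliuzzi. Beyond Gaussian and Dirichlet $\beta$-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602, 2026.
\item B. Flury. Common principal components in $k$ groups. \emph{JASA}, 79, 1984.
\item I. Higgins et al. $\beta$-VAE: Learning basic visual concepts with a constrained variational framework. \emph{ICLR}, 2017.
\item B. J{\o}rgensen. Exponential dispersion models. \emph{JRSS B}, 49, 1987.
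\item H. Kaiser. The varimax criterion for analytic rotation in factor analysis. \emph{Psychometrika}, 23, 1958.
\item I. Khemakhem, D. Kingma, R. Monti and A. Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
\item D. Kingma and M. Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\item A. Kumar and B. Poole. On implicit regularization in $\beta$-VAEs. \emph{ICML}, 2020.
\item F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. \emph{ICML}, 2019.
\item J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. \emph{NeurIPS}, 2019.
\item Y. Miao, L. Yu and P. Blunsom. Neural variational inference for text processing. \emph{ICML}, 2016.
\item G. Moran, D. Sridhar, Y. Wang and D. Blei. Identifiable deep generative models via sparse decoding. \emph{TMLR}, 2022.
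\item D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Transactions on Signal Processing}, 49, 2001.
\item P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. \emph{NeurIPS}, 2022.
\item D. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. \emph{ICML}, 2014.
\item K. Rohe and M. Zeng. Vintage factor analysis with varimax performs statistical inference. \emph{JRSS B}, 85, 2023.
\item M. Rol\'inek, D. Zietlow and G. Martius. Variational autoencoders pursue PCA directions (by accident). \emph{CVPR}, 2019.
\item R. Sicks, R. Korn and S. Schwaar. A generalised linear model framework for $\beta$-variational autoencoders based on exponential dispersion families. \emph{JMLR}, 22, 2021.
\item J. St\"uhmer, R. Turner and S. Nowozin. Independent subspace analysis for unsupervised learning of disentangled representations. \emph{AISTATS}, 2020.
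\item F. Theis. A new concept for separability problems in blind source separation. \emph{Neural Computation}, 16, 2004.
\item L. Thurstone. \emph{Multiple Factor Analysis}. University of Chicago Press, 1947.
\item A. Yeredor. Blind source separation via the second characteristic function. \emph{Signal Processing}, 80, 2000.
\item D. Zietlow, M. Rol\'inek and G. Martius. Demystifying inductive biases for (beta-)VAE based architectures. \emph{ICML}, 2021.
\end{list}

\end{document}
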